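# The Worst-Case Power Loss of Constant Modulus Hybrid Beamforming: A 3 dB Bound with One Extra RF Chain, an Exponential Law, and Applications to QoS Constrained Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A hybrid beamformer with $2L$ radio frequency (RF) chains reproduces any digital beamformer with $L$ streams. With fewer chains, quality of service (QoS) constrained designs rely on local methods or relaxations that do not bound the power they lose. We bound this loss over all channels and array sizes, for a narrowband fully connected transmitter with ideal continuous phase shifters and with power measured at the antennas. With $L$ chains, the worst-case loss is unbounded. With $L+1$ chains, one analog beamformer per channel reproduces the received signals of every digital beamformer with less than twice its power. For $L\ge2$, this factor cannot be lowered below $8/(4+\pi)$. With $2L-d$ chains, $1\le d<L$, the worst-case relative excess power lies between $16^{-L/d}$ and $4^{-L/(d+4)}$, up to factors polynomial in $L/d$. The lower bound already holds for i.i.d. Rayleigh channels on large arrays. As an application, signal-to-interference-plus-noise ratio (SINR) constrained hybrid beamforming with $K$ single-antenna users and at least $K+1$ chains is solved within a factor $2+\epsilon$ of its global optimum, by one convex program and a closed-form step. The same holds for the mean squared error (MSE) constrained transmitter with fixed receivers and at least $L+1$ chains.

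**Index Terms**—Constant modulus, Hybrid beamforming, RF chains, Approximation algorithm, Principal angles, MSE, SINR.

## I. INTRODUCTION

A hybrid transmitter forms its beamformer as $\mathbf G_A\mathbf G_D$. The analog matrix $\mathbf G_A$ has $N$ rows, $N_A$ columns and entries of modulus one, where $N$ counts the antennas and $N_A$ the RF chains. RF chains are expensive, so a designer needs to know how much transmit power is paid for each chain that is removed.

For QoS constrained design, He [1] wrote the analog step as a quadratically constrained quadratic program (QCQP) with extra constant modulus constraints. He applied an inner majorization-minimization (iMM) method to the MSE and SINR constrained problems. That method seeks a Karush–Kuhn–Tucker (KKT) point, and its power was compared with semidefinite relaxation by simulation. Its distance from the global optimum, and the distance of that optimum from the digital one, were not bounded. The SINR constrained design in [2] does not impose the constant modulus constraint.

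For exact realization, two chains suffice for one stream [3], and $2L$ chains suffice for $L$ streams [4]. Conditions for exact realization with $L$ chains are given in [5]. The range $L\le N_A<2L$ is usually handled by sparse approximation [6], coordinate descent [4], manifold optimization [7] or phase extraction [8].

For large i.i.d. Rayleigh arrays, phase extraction with $L$ chains costs a power factor $4/\pi$ [9]. Giving a second chain to some of the streams [10] leaves an excess proportional to $(2L-N_A)/L$. A worst-case bound for a single beam with nonideal phase shifters appears in [11]. To our knowledge, for no $N_A<2L$ was a bound known on the loss against digital beamforming that holds for all channels and is independent of $N$.

This paper gives such bounds for the whole range, together with converses. The theoretical contributions are as follows.

- With $L+1$ chains, the loss is below 3 dB on every channel. With $L$ chains it can be arbitrarily large, and we determine it exactly whenever it exceeds 3 dB (Theorem 1).
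- For $L\ge2$, the 3 dB cannot be replaced by less than 0.49 dB (Theorem 2).
- With $2L-d$ chains, $1\le d<L$, the worst-case excess power decays exponentially in $L/d$, and no design decays faster than exponentially (Theorem 3). For large $L/d$ this improves on the linear excess above, even for Rayleigh channels.

The contributions to the two applications in [1] are as follows.

- With at least $L+1$ chains, the MSE constrained transmitter for fixed receivers, and the complete SINR constrained problem, are approximated within $2+\epsilon$ (Theorems 4 and 6).
- For two single-antenna users and three chains, the worst-case SINR constrained loss lies between 0.49 dB and 0.85 dB (Theorems 5 and 6).

We use the model of [1]: a narrowband channel, a fully connected network of continuous phase shifters, and transmit power $\|\mathbf G_A\mathbf G_D\|_F^2$. Our constructions subtract nearly equal analog signals, so $\mathbf G_D$ can be large. We make no claim about the power injected into a lossy network, which motivates other architectures [12].

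Several ingredients are borrowed. Writing a vector as a sum of two constant modulus vectors is from [3], [4]. Linearizing small phase changes is classical in phase-only nulling [13]. Lemma 3 is the standard use of the Takagi factorization [14] to decorrelate real and imaginary parts. Appendix A follows the critical point method of real algebraic geometry [15].

*Notation:* We write $j=\sqrt{-1}$, and $\mathbb T$ is the unit circle. The superscripts $T$, $*$ and $H$ denote transpose, conjugate and conjugate transpose. The complex column space is $\operatorname{col}(\cdot)$, and $\mathbf P_W$ is the orthogonal projector onto $W$. The Euclidean distance to a set is $\operatorname{dist}$. The product $\odot$ and all scalar functions act entrywise. We assume $N\ge L$.

## II. APPROXIMATING A SUBSPACE BY CONSTANT MODULUS VECTORS

### A. The Power Loss

In both applications, the QoS constraints depend on the beamformer $\mathbf G$ only through $\mathbf H\mathbf G$, for some $\mathbf H\in\mathbb C^{L\times N}$. Let $V\subseteq\mathbb C^N$ be an $L$-dimensional subspace that contains $\operatorname{col}(\mathbf H^H)$. Then only $\mathbf P_V\mathbf G$ matters. For a subspace $W$, put

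$$\delta(V,W)=\max_{\mathbf v\in V,\ \|\mathbf v\|_2=1}\operatorname{dist}(\mathbf v,W)^2 .$$

**Lemma 1.** *Let $\delta=\delta(V,W)<1$, let $\mathbf U$ be an orthonormal basis of $V$, and let $\mathbf M=\mathbf U^H\mathbf P_W\mathbf U$. For every $\mathbf G$, the matrix*

$$\mathbf Y=\mathbf P_W\mathbf U\mathbf M^{-1}\mathbf U^H\mathbf G \tag{1}$$

*has columns in $W$, satisfies $\mathbf P_V\mathbf Y=\mathbf P_V\mathbf G$, and obeys*

$$\mathbf Y^H\mathbf Y=\mathbf G^H\mathbf U\mathbf M^{-1}\mathbf U^H\mathbf G\preceq(1-\delta)^{-1}\mathbf G^H\mathbf G .$$

*Proof.* The definition of $\delta$ gives $\mathbf M\succeq(1-\delta)\mathbf I$. The two identities follow by substitution. ∎

The factor $(1-\delta)^{-1}$ is attained by a single user whose channel is the maximizing $\mathbf v$. We therefore define the loss with $r$ chains, and its worst case, by

$$\rho_r(V)=\inf_{\mathbf G_A\in\mathbb T^{N\times r}}\frac1{1-\delta(V,\operatorname{col}\mathbf G_A)},\qquad \rho(L,r)=\sup_{N}\ \sup_{\dim V=L}\rho_r(V). \tag{2}$$

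The analog beamformer in (2) depends on $V$ alone, so it serves all QoS targets at once.

Call $W$ *$r$-realizable* if there are matrices $\mathbf G_A(\tau)\in\mathbb T^{N\times r}$ such that $\operatorname{dist}(\mathbf w,\operatorname{col}\mathbf G_A(\tau))\to0$ as $\tau\downarrow0$, for every $\mathbf w\in W$. By the triangle inequality, $\rho_r(V)\le(1-\delta(V,W))^{-1}$ for such a $W$. The sum of an $r$-realizable and an $r'$-realizable subspace is $(r+r')$-realizable.

**Lemma 2.** *Let $\mathbf y_1,\dots,\mathbf y_p\in\mathbb C^N$.*

1. *(See [3], [4].) The span of the $\mathbf y_i$ is $2p$-realizable.*
2. *For $\mathbf x\in\mathbb T^N$ and $\mathbf R\in\mathbb R^{N\times m}$, the space $\operatorname{diag}(\mathbf x)\operatorname{col}[\mathbf 1,\mathbf R]$ is $(m+1)$-realizable.*
3. *For $\mathbf a\in(0,\infty)^N$ and $\mathbf s_1,\dots,\mathbf s_p\in\{\pm1\}^N$, the span of all $\mathbf y_i$ and all $\mathbf a\odot\mathbf s_i$ is $(2p+2)$-realizable.*

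*Proof.* Every number of modulus at most 2 has the form $2e^{j\psi}\cos\beta=e^{j(\psi+\beta)}+e^{j(\psi-\beta)}$. After scaling $\mathbf y_i$, this proves part 1.

For part 2, take $\mathbf G_A(\tau)=\operatorname{diag}(\mathbf x)[\mathbf 1,e^{j\tau\mathbf R}]$. Subtract the first column from the others and divide by $j\tau$. The result tends to $\operatorname{diag}(\mathbf x)\mathbf R$.

For part 3, scale $\mathbf a$ so that $\mathbf a=\sin\boldsymbol\alpha$ with $\boldsymbol\alpha\in(0,\pi/2)^N$. Take the two reference columns $e^{\pm j\boldsymbol\alpha}$. For small $\tau$, write

$$2\cos\boldsymbol\alpha+\tau\mathbf y_i=2e^{j\boldsymbol\psi_i}\odot\cos\boldsymbol\beta_i,\qquad(\boldsymbol\psi_i,\boldsymbol\beta_i)\to(\mathbf 0,\boldsymbol\alpha),$$

and take the two columns $e^{j(\boldsymbol\psi_i\pm\mathbf s_i\odot\boldsymbol\beta_i)}$. Their sum, minus the sum of the reference columns, equals $\tau\mathbf y_i$. Their difference is $2je^{j\boldsymbol\psi_i}\odot\mathbf s_i\odot\sin\boldsymbol\beta_i$, which tends to $2j\,\mathbf a\odot\mathbf s_i$. ∎

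Part 3 uses a freedom that part 1 wastes. The two phases of a pair can be swapped on any antenna without changing their sum. Each pair thus carries one free bit per antenna, and the reference columns set the amplitude of that bit.

### B. One Extra RF Chain

**Lemma 3.** *Let $\mathbf U_0$ be an orthonormal basis of a subspace $V$, and let $\boldsymbol\Phi=\operatorname{diag}(\mathbf x)$ with $\mathbf x\in\mathbb T^N$. Let $\boldsymbol\Lambda$ be the diagonal matrix of singular values of $\mathbf U_0^T(\boldsymbol\Phi^*)^2\mathbf U_0$. Then $V$ has an orthonormal basis $\mathbf U=\boldsymbol\Phi(\mathbf R+j\mathbf J)$, with $\mathbf R$ and $\mathbf J$ real, such that*

$$\mathbf R^T\mathbf J=\mathbf 0,\qquad\mathbf R^T\mathbf R=\tfrac12(\mathbf I+\boldsymbol\Lambda),\qquad\mathbf J^T\mathbf J=\tfrac12(\mathbf I-\boldsymbol\Lambda). \tag{3}$$

*Proof.* Take a Takagi factorization $\mathbf U_0^T(\boldsymbol\Phi^*)^2\mathbf U_0=\mathbf Q\boldsymbol\Lambda\mathbf Q^T$ with $\mathbf Q$ unitary, and set $\mathbf U=\mathbf U_0\mathbf Q^*$. Then $(\mathbf R+j\mathbf J)^T(\mathbf R+j\mathbf J)=\boldsymbol\Lambda$ and $(\mathbf R+j\mathbf J)^H(\mathbf R+j\mathbf J)=\mathbf I$. Comparing real and imaginary parts gives (3). ∎

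Lemmas 1 to 3 lead to the following design, which costs $\mathcal O(NL^2)$ operations.

---

**Algorithm 1** Hybrid beamformer with $L+1$ RF chains.

1. **input:** a basis of $V$, a digital beamformer $\mathbf G$, any $\mathbf x\in\mathbb T^N$, and $\eta\in(0,1/2)$.
2. Compute $\mathbf U$ and $\mathbf R$ from Lemma 3.
3. Set $\tau=\eta/(\sqrt L\max_{n,l}|\mathbf R(n,l)|)$ and $\mathbf G_A=\operatorname{diag}(\mathbf x)[\mathbf 1,e^{j\tau\mathbf R}]$.
4. Compute $\mathbf Y$ from (1) with $W=\operatorname{col}\mathbf G_A$, and solve $\mathbf G_A\mathbf G_D=\mathbf Y$.

---

**Theorem 1.** *Let $V$ be any $L$-dimensional subspace of $\mathbb C^N$.*

1. *We have $\rho_{L+1}(V)<2$. The output of Algorithm 1 satisfies $\mathbf P_V\mathbf G_A\mathbf G_D=\mathbf P_V\mathbf G$ and $\|\mathbf G_A\mathbf G_D\|_F^2\le\frac{2}{1-2\eta}\|\mathbf G\|_F^2$.*
2. *With $\kappa=\max_{\mathbf x\in\mathbb T^N}\|\mathbf P_V\mathbf x\|_2^2/N$, we have*
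$$1/\kappa\le\rho_L(V)\le\max\{2,1/\kappa\}.$$
*In particular, $\rho(L,L)=\infty$.*

*Proof.* For part 1, let $W=\boldsymbol\Phi\operatorname{col}\mathbf R$, which is $(L+1)$-realizable. By (3), $(\mathbf I-\mathbf P_W)\mathbf U=j\boldsymbol\Phi\mathbf J$. Hence $\delta(V,W)=(1-\lambda_{\min}(\boldsymbol\Lambda))/2$.

By the Cauchy–Binet formula,

$$\det\big(\mathbf U_0^T\operatorname{diag}(\mathbf z)\mathbf U_0\big)=\sum_{|S|=L}\det(\mathbf U_0(S,:))^2\prod_{n\in S}\mathbf z(n).$$

This is a nonzero polynomial, so it does not vanish on all of $\mathbb T^N$. Some $\mathbf x$ therefore gives $\boldsymbol\Lambda\succ\mathbf 0$, and $\rho_{L+1}(V)<2$.

In Algorithm 1, $\operatorname{col}\mathbf G_A$ contains the columns of $\boldsymbol\Phi(\mathbf R+\mathbf E)$, where $|\mathbf E(n,l)|\le\tau\mathbf R(n,l)^2/2$. Since $\|\mathbf R\|_F\le\sqrt L$, we get $\|\mathbf E\|_F\le\eta/2$. Thus

$$\delta(V,\operatorname{col}\mathbf G_A)\le\big(1/\sqrt2+\eta/2\big)^2\le1/2+\eta,$$

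and Lemma 1 applies.

For the upper bound in part 2, let $\mathbf x$ attain $\kappa$ and put $\mathbf v=\mathbf P_V\mathbf x$. Stationarity in each phase says that $\boldsymbol\Phi^*\mathbf v$ is real. Apply Lemma 3, with this $\mathbf x$, to the $(L-1)$-dimensional space $V\cap\mathbf v^\perp$. Its basis satisfies $\mathbf x^H\mathbf U=\mathbf v^H\mathbf U=\mathbf 0$. So the real vectors $\mathbf 1$ and $\boldsymbol\Phi^*\mathbf v$ are orthogonal to all columns of $\mathbf R$ and $\mathbf J$.

The space $W=\boldsymbol\Phi\operatorname{col}[\mathbf 1,\mathbf R]$ is $L$-realizable, and

$$(\mathbf I-\mathbf P_W)\mathbf U=j\boldsymbol\Phi\mathbf J,\qquad(\mathbf I-\mathbf P_W)\mathbf v=\mathbf v-\kappa\mathbf x .$$

These residuals are orthogonal to each other, and $\|\mathbf v-\kappa\mathbf x\|_2^2=(1-\kappa)\|\mathbf v\|_2^2$. Hence $\delta(V,W)\le\max\{1/2,1-\kappa\}$.

For the lower bound, let $\mathbf G_A$ have $L$ columns, with $W=\operatorname{col}\mathbf G_A$ and $\delta=\delta(V,W)<1$. Then $\dim W=L$. The square matrix of inner products between orthonormal bases of $V$ and $W$ has smallest singular value $\sqrt{1-\delta}$. Each column $\mathbf x$ of $\mathbf G_A$ therefore has $\|\mathbf P_V\mathbf x\|_2^2\ge(1-\delta)N$, so $\kappa\ge1-\delta$. Finally, a coordinate subspace has $\kappa=L/N$. ∎

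The upper bound in part 2 uses only stationarity. Any KKT point $\mathbf x$ of this unimodular quadratic program with $\mathbf P_V\mathbf x\ne\mathbf 0$ gives the bound $\max\{2,N/\|\mathbf P_V\mathbf x\|_2^2\}$. So a local solution of the kind sought in [1] yields a global guarantee.

### C. Converse Bounds and the Exponential Law

Every row of $\mathbf G_A\mathbf G_D$ is the transpose of a point of $\mathbf G_D^T\mathbb T^{r}$. A hybrid beamformer is therefore a vector quantizer whose codebook is a linear image of a torus. We say that a random vector $\boldsymbol\xi\in\mathbb C^L$ with $\mathbb E\boldsymbol\xi\boldsymbol\xi^H=\mathbf I$ has *$(m,r)$-distortion at least $\delta_0$* if

$$\mathbb E\operatorname{dist}(\mathbf Q^T\boldsymbol\xi,\mathbf D\mathbb T^r)^2\ge m\delta_0$$

for all $\mathbf D\in\mathbb C^{m\times r}$ and all $\mathbf Q\in\mathbb C^{L\times m}$ with orthonormal columns.

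**Lemma 4.** *For such a $\boldsymbol\xi$, let $\mathbf Z\in\mathbb C^{N\times L}$ have independent rows distributed as $\boldsymbol\xi^T$. Almost surely, as $N\to\infty$, we have $\mathbf Z^H\mathbf Z/N\to\mathbf I$ and*

$$\|\mathbf Z\mathbf Q-\mathbf G_A\mathbf G_D\|_F^2\ge Nm(\delta_0-o(1)),$$

*uniformly over $\mathbf Q$, $\mathbf G_A\in\mathbb T^{N\times r}$ and $\mathbf G_D\in\mathbb C^{r\times m}$.*

*Proof.* Almost surely, the empirical law of the rows converges weakly, together with its second moments. It therefore converges in the quadratic Wasserstein distance [16, Thm. 6.9]. Each function $\boldsymbol\xi\mapsto\operatorname{dist}(\mathbf Q^T\boldsymbol\xi,\mathbf D\mathbb T^r)$ is 1-Lipschitz. By Minkowski's inequality, its empirical and true root mean squares differ by at most that distance. ∎

**Proposition 1.** *Let $1\le d<L$ and $t=L/d$. The vector $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$ has $(L,2L-d)$-distortion at least $c_0t^{-7}16^{-t}$, where $c_0=5\times10^{-8}$.*

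*Proof.* See Appendix A. ∎

**Proposition 2.** *For every $L\ge2$ and $\delta_0<1/2-\pi/8$, some $\boldsymbol\xi\in\mathbb C^L$ has $(2,3)$-distortion at least $\delta_0$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $L\ge2$, $\ \frac{8}{4+\pi}\le\rho(L,L+1)\le2$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\boldsymbol\xi$ from Proposition 2 and $V=\operatorname{col}\mathbf Z$, with $N$ large. Let $\mathbf G_A$ have $L+1$ columns, with $W=\operatorname{col}\mathbf G_A$ and $\delta=\delta(V,W)<1$. We may assume $\dim W=L+1$. Indeed, $\mathbb T^N$ spans $\mathbb C^N$, so a dependent column can be replaced by one that enlarges $W$.

The space $\mathbf P_WV$ has codimension one in $W$. It meets the span of the first three columns of $\mathbf G_A$ in dimension at least two. Hence there is an $L\times2$ matrix $\mathbf Q$ with orthonormal columns such that $\mathbf P_W\mathbf Z\mathbf Q$ uses only those three columns. Lemma 4 with $(m,r)=(2,3)$ gives

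$$\delta\,\|\mathbf Z\mathbf Q\|_F^2\ge\|\mathbf Z\mathbf Q-\mathbf P_W\mathbf Z\mathbf Q\|_F^2\ge2N(\delta_0-o(1)).$$

So $\delta\ge\delta_0-o(1)$, uniformly in $\mathbf G_A$. Let $\delta_0\uparrow1/2-\pi/8$. ∎

**Theorem 3.** *Let $1\le d<L$ and $t=L/d$. With $C_0=2^{22}$,*

$$c_0\,t^{-7}\,16^{-L/d}\ \le\ \rho(L,2L-d)-1\ \le\ C_0\,t^2\,4^{-L/(d+4)} .$$

*Proof.* For the lower bound, take $V=\operatorname{col}\mathbf Z$ with Gaussian rows. We have $\delta(V,W)\ge\|\mathbf Z-\mathbf P_W\mathbf Z\|_F^2/\|\mathbf Z\|_F^2$. Now apply Proposition 1 and Lemma 4.

For the upper bound, we realize most basis vectors of $V$ by pairs of chains and write the others in binary, using the free bits. Put

$$g=\lceil d/t\rceil,\qquad m=\Big\lceil\frac{d-2}{2g}\Big\rceil+2,\qquad b=\Big\lfloor\frac{L}{2gm}-\frac12\Big\rfloor,\qquad\varepsilon_0=2m(m+1)4^{-b}.$$

We claim that some $(2L-d)$-realizable $W$ has $\delta(V,W)\le\varepsilon_0$. This is trivial if $b<1$, so let $b\ge1$.

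Since $gm(2b+1)\le L$, we can form $g$ disjoint groups from an orthonormal basis of $V$. Each group has $m$ *quantized* vectors and $2mb$ *carrier* vectors.

Fix a group with quantized vectors $\mathbf u_1,\dots,\mathbf u_m$. Put

$$\mathbf a(n)=\Big(\frac1N+\sum_{l=1}^m|\mathbf u_l(n)|^2\Big)^{1/2},$$

so that $\|\mathbf a\|_2^2=m+1$. Every number in $[-1,1]$ is within $2^{-b}$ of some sum $\sum_{i=1}^b\pm2^{-i}$. Apply this to $\operatorname{Re}\mathbf u_l(n)/\mathbf a(n)$ and $\operatorname{Im}\mathbf u_l(n)/\mathbf a(n)$.

This gives $2mb$ sign vectors $\mathbf s_i$. It also gives approximations of the $\mathbf u_l$ in the span of the $\mathbf a\odot\mathbf s_i$, with total squared error at most $2m4^{-b}\|\mathbf a\|_2^2=\varepsilon_0$. By part 3 of Lemma 2, the carriers and these approximations are realized together with two chains per carrier and two reference chains.

Let $\mathbf E\in\mathbb C^{N\times gm}$ collect the errors of all groups. Since $\|\mathbf E\|_F^2\le g\varepsilon_0$, its $g$-th largest singular value is at most $\sqrt{\varepsilon_0}$. Use part 1 of Lemma 2 to add its $g-1$ leading left singular vectors and all ungrouped basis vectors. The resulting space $W$ has $\delta(V,W)\le\varepsilon_0$. The number of chains is

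$$2(L-gm)+2g+2(g-1)=2L-2g(m-2)-2\le2L-d .$$

This proves the claim.

By Theorem 1, the best achievable $\delta$ is also at most $1/2$. Hence $\rho_{2L-d}(V)-1=\delta/(1-\delta)\le2\varepsilon_0$. Finally, $m\le t/2+3$ and $2gm\le d+4+6d/t$. The second inequality gives

$$b\ge\frac{L}{d+4}-\frac{6Ld/t}{(d+4)^2}-\frac32\ge\frac L{d+4}-8 .$$

Therefore $2\varepsilon_0\le63\,t^2\,4^8\,4^{-L/(d+4)}$. ∎

**Corollary 1.** *Let $d_\epsilon$ be the largest $d$ with $\rho(L,2L-d)\le1+\epsilon$. If $\epsilon\to0$ and $L/\log_2(1/\epsilon)\to\infty$, then*

$$(2-o(1))\frac{L}{\log_2(1/\epsilon)}\le d_\epsilon\le(4+o(1))\frac{L}{\log_2(1/\epsilon)} .$$

*Proof.* Theorem 1 excludes $d\ge L$. The lower bound in Theorem 3 forces $L/d_\epsilon\ge(1/4-o(1))\log_2(1/\epsilon)$. For any fixed $0<c<2$, the upper bound at $d=\lfloor cL/\log_2(1/\epsilon)\rfloor$ equals $\epsilon^{2/c+o(1)}$, which is eventually below $\epsilon$. ∎

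By comparison, a design whose excess is proportional to $d/L$ saves only $\mathcal O(\epsilon L)$ chains.

## III. APPLICATION TO MSE CONSTRAINED HYBRID BEAMFORMING

### A. System Model and Approximation Guarantee

User $k$ has channel $\mathbf H_k$, noise covariance $\boldsymbol\Sigma_k$ and a receiver $\mathbf F_k$ with $L_k$ rows, where $\sum_kL_k=L$. The matrix $\mathbf D_k$ selects its streams. The problem in [1, Sec. III] minimizes $\|\mathbf G\|_F^2$ over $\mathbf G=\mathbf G_A\mathbf G_D$ and the receivers, subject to

$$\|\mathbf F_k\mathbf H_k\mathbf G-\mathbf D_k\|_F^2+\|\mathbf F_k\boldsymbol\Sigma_k^{1/2}\|_F^2\le\varepsilon_k,\quad\forall k. \tag{4}$$

Let $P_{\rm hyb}$ be its infimum, and let $P_{\rm dig}$ be the infimum when $\mathbf G$ is unrestricted. The receivers may be fixed, or optimized over any set that is the same in both problems. Hybrid receivers are one such set. We assume that the digital problem is feasible.

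**Theorem 4.** *If $N_A\ge L+1$, the hybrid problem is feasible and*

$$P_{\rm dig}\le P_{\rm hyb}\le\rho(L,N_A)P_{\rm dig}\le2P_{\rm dig}.$$

*For fixed receivers and $0<\epsilon\le1$, one convex QCQP followed by Algorithm 1 gives a feasible hybrid transmitter with power at most $(2+\epsilon)P_{\rm hyb}$.*

*Proof.* Take any feasible digital design, and let $\mathbf H$ stack the matrices $\mathbf F_k\mathbf H_k$. The constraints (4) depend on $\mathbf G$ only through $\mathbf H\mathbf G$, so Lemma 1 and Theorem 1 give the inequalities. For fixed receivers the digital problem is a convex QCQP. Apply Algorithm 1 to its solution with $\eta=\epsilon/8$. ∎

The construction needs no feasible hybrid starting point, and it keeps every MSE at its digital value.

### B. Analog Design with Known Targets

The bound improves if $\mathbf G_A$ may depend on $\mathbf G$. Let $\mu_m=\mathbb E|\boldsymbol\zeta^T\boldsymbol\zeta|$, with $\boldsymbol\zeta$ uniform on the unit sphere of $\mathbb C^m$. Then $\mu_1=1$. For $m=2$, a unitary change of coordinates turns $\boldsymbol\zeta^T\boldsymbol\zeta$ into $2\zeta_1\zeta_2$, so $\mu_2=\int_0^12\sqrt{u(1-u)}\,du=\pi/4$.

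**Theorem 5.** *If $1\le m\le L$ and $N_A=2L+1-m$, then*

$$P_{\rm hyb}\le\Big(1+\frac mL(1-\mu_m)\Big)P_{\rm dig}.$$

*Proof.* Let $\mathbf G$ be feasible. After projection, its columns lie in $V$. Let $V_2\subseteq V$ be spanned by eigenvectors for the $m$ smallest eigenvalues of $\mathbf G\mathbf G^H$ on $V$, and let $V_1=V\cap V_2^\perp$. Then $\mathbf G_2=\mathbf P_{V_2}\mathbf G$ has $\|\mathbf G_2\|_F^2\le\frac mL\|\mathbf G\|_F^2$.

Write $\mathbf G_2\mathbf G_2^H=\mathbf C\mathbf C^H$, where $\mathbf C\in\mathbb C^{N\times m}$ has rows $\mathbf c_n^T$. Averaging over unitary right factors shows that $\mathbf C$ can be chosen with $\sum_n|\mathbf c_n^T\mathbf c_n|\ge\mu_m\|\mathbf G_2\|_F^2$. Choose $\mathbf x(n)^2=e^{j\arg(\mathbf c_n^T\mathbf c_n)}$ and apply Lemma 3 to $V_2$. With $\mathbf B=\mathbf U^H\mathbf C$,

$$\operatorname{Tr}(\mathbf B^H\boldsymbol\Lambda\mathbf B)\ge|\operatorname{Tr}(\mathbf B^T\boldsymbol\Lambda\mathbf B)|=\sum_n|\mathbf c_n^T\mathbf c_n| .$$

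Apply Lemma 1 to $V_2$, $W_2=\boldsymbol\Phi\operatorname{col}\mathbf R$ and $\mathbf G_2$. Here $\mathbf M^{-1}=2(\mathbf I+\boldsymbol\Lambda)^{-1}\preceq2\mathbf I-\boldsymbol\Lambda$, so the resulting $\mathbf Y_2$ has $\|\mathbf Y_2\|_F^2\le(2-\mu_m)\|\mathbf G_2\|_F^2$.

The matrix $\mathbf Y=\mathbf P_{V_1}\mathbf G+(\mathbf I-\mathbf P_{V_1})\mathbf Y_2$ satisfies $\mathbf P_V\mathbf Y=\mathbf G$ and has the claimed power. Its columns lie in $W=V_1+W_2$, which is $(2L+1-m)$-realizable and satisfies $\mathbf P_VW=V$. Thus $\delta(V,W)<1$.

Project $\mathbf Y$ onto $\operatorname{col}\mathbf G_A(\tau)$. The error tends to zero, and Lemma 1 corrects its component in $V$ at a cost that also tends to zero. ∎

## IV. APPLICATION TO SINR CONSTRAINED HYBRID BEAMFORMING

There are now $L=K$ single-antenna users with channels $\mathbf h_k$ and noise powers $\sigma_k^2$. The problem in [1, Sec. IV] minimizes $\|\mathbf G\|_F^2$ over $\mathbf G=[\mathbf g_1,\dots,\mathbf g_K]=\mathbf G_A\mathbf G_D$, subject to

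$$|\mathbf h_k^H\mathbf g_k|^2\ge\gamma_k\Big(\sum_{l\ne k}|\mathbf h_k^H\mathbf g_l|^2+\sigma_k^2\Big),\quad\forall k. \tag{5}$$

The digital version is a second-order cone program (SOCP) [17], which we assume feasible. Define $P_{\rm hyb}$ and $P_{\rm dig}$ as before. The converses below allow $\mathbf G_A$ to depend on the targets.

**Theorem 6.**

1. *For $N_A\ge K+1$, the bounds of Theorems 4 and 5 hold. For $0<\epsilon\le1$, one SOCP followed by Algorithm 1 gives a feasible design with power at most $(2+\epsilon)P_{\rm hyb}$.*
2. *For $N_A=K$,*
$$\frac{P_{\rm hyb}}{P_{\rm dig}}\le\max\Big\{2,\ \min_k\frac{N\|\mathbf h_k\|_2^2}{\|\mathbf h_k\|_1^2}\Big\}.$$
*For every $K$, this ratio is unbounded over all instances.*
3. *Fix $K$ and $N_A=2K-d$ with $1\le d<K$, and put $t=K/d$. For i.i.d. Rayleigh channels with equal targets and equal noise powers, almost surely*
$$\liminf_{N\to\infty}P_{\rm hyb}/P_{\rm dig}\ge1+c_0t^{-7}16^{-t}.$$
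4. *For $K=2$ and $N_A=3$, the supremum of $P_{\rm hyb}/P_{\rm dig}$ over all instances lies in $[\frac8{4+\pi},\,2-\frac\pi4]$.*

*Proof.* Let $\mathbf Z=[\mathbf h_1,\dots,\mathbf h_K]$ and $\mathbf H=\mathbf Z^H$. The constraints (5) depend only on $\mathbf H\mathbf G$, so the proofs in Section III apply. This gives part 1 and the upper bound in part 4.

Taking $\mathbf x=e^{j\arg\mathbf h_k}$ shows that $\kappa\ge\|\mathbf h_k\|_1^2/(N\|\mathbf h_k\|_2^2)$. The bound in part 2 then follows from Theorem 1.

For unboundedness, take $\mathbf H=[\mathbf I_K,\mathbf 0]$, unit noise and $\gamma_k=4K$, so that $P_{\rm dig}=4K^2$. By (5), $\mathbf H\mathbf G=\boldsymbol\Delta(\mathbf I+\mathbf E)$, where $\boldsymbol\Delta$ is diagonal, $|\boldsymbol\Delta(k,k)|^2\ge4K$ and $\|\mathbf E\|_F\le1/2$. Thus all singular values of $\mathbf H\mathbf G$ are at least $\sqrt K$. In particular $\mathbf G$ has rank $K$, so a column of $\mathbf G_A$ can be written as $\mathbf x=\mathbf G\mathbf a$. From $\|\mathbf H\mathbf x\|_2=\sqrt K$ we get $\|\mathbf a\|_2\le1$, and hence $\|\mathbf G\|_F^2\ge N$.

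For the remaining claims, let $\gamma_k=\gamma$ and $\sigma_k=\sigma$. Draw the rows of $\mathbf Z$ as in Lemma 4, with $m=K$ and $r=N_A$. For $W=\operatorname{col}\mathbf G_A$, (5) implies $\|\mathbf g_k\|_2^2\ge\gamma\sigma^2/\|\mathbf P_W\mathbf h_k\|_2^2$. By the Cauchy–Schwarz inequality and Lemma 4,

$$\|\mathbf G\|_F^2\ge\frac{\gamma\sigma^2K^2}{\|\mathbf P_W\mathbf Z\|_F^2}\ge\frac{\gamma\sigma^2K}{N(1-\delta_0+o(1))}.$$

Zero forcing gives $P_{\rm dig}\le\gamma\sigma^2\operatorname{Tr}((\mathbf Z^H\mathbf Z)^{-1})=(1+o(1))\gamma\sigma^2K/N$. So the ratio is asymptotically at least $1/(1-\delta_0)$. Proposition 1 now gives part 3, and Proposition 2 gives the lower bound in part 4. ∎

By part 2, the extra chain is not needed for the 3 dB bound as soon as one user has $\|\mathbf h_k\|_1^2\ge N\|\mathbf h_k\|_2^2/2$. The other channels may then be arbitrary.

## V. CONCLUSIONS

For ideal phase shifters and power measured at the antennas, the worst-case loss caused by the constant modulus constraint is infinite with $L$ RF chains and at most 3 dB with $L+1$. With $2L-d$ chains, the excess decays exponentially in $L/d$. One extra chain thus gives a $(2+\epsilon)$-approximation for the SINR constrained problem, and for the MSE constrained transmitter with fixed receivers.

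Two constants remain undetermined. We do not know the value of $\rho(L,L+1)$ within $[8/(4+\pi),2]$, nor the base of the exponential law within $[4,16]$. The constants $c_0$ and $C_0$ are crude, so Theorem 3 is numerically informative only for large $L/d$.

## APPENDIX A
## PROOF OF THE GAUSSIAN BOUND IN PROPOSITION 1

Put $n=2L$, $r=n-d$ and $q=\lfloor1000\,t^34^t\rfloor$. By unitary invariance, take $\mathbf Q=\mathbf I$. Regard $\mathbf D$ as a real linear map from $\mathbb R^{2r}$ to $\mathbb R^n$. Choose $q-1$ distinct thresholds on each of the $n$ axes. They divide $\mathbb R^n$ into $q^n$ closed boxes, indexed by $\{0,\dots,q-1\}^n$.

*Step 1: Counting boxes.* We claim that, for almost every choice of thresholds, the number of boxes that meet $\mathbf D\mathbb T^r$ is at most

$$2^r\sum_{k=0}^r\binom nk\binom{2r-k}{r}q^k. \tag{6}$$

A *$k$-slice* is the subset of $\mathbb T^r$ on which $k$ chosen coordinates of $\mathbf D\mathbf x$ equal chosen thresholds. There are at most $\binom nkq^k$ of them. By Sard's theorem, for almost all thresholds, every nonempty $k$-slice has independent constraint gradients and dimension $r-k\ge0$.

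For a $k$-slice, map a point $\mathbf x$ and its $r+k$ Lagrange multipliers to the corresponding combination of constraint gradients. This is a smooth map from a $2r$-dimensional manifold to $\mathbb R^{2r}$. The preimages of a vector $\mathbf p$ are the critical points of $\mathbf p^T\mathbf x$ on the slice, with their multipliers. By Sard's theorem, we can fix $\mathbf p$ with two properties.

1. It is a regular value for every slice. Each critical point is then a nonsingular solution of its Lagrange system, and so an isolated complex solution.
2. No critical point of a slice lies on a slice with further constraints. Indeed, restricting $\mathbf x$ to such a slice leaves a domain of dimension below $2r$.

Property 2 implies that no multiplier of a linear constraint is zero. Otherwise that constraint could be dropped, and the point would be critical on a larger slice.

For each box that meets $\mathbf D\mathbb T^r$, minimize $\mathbf p^T\mathbf x$ over all $\mathbf x\in\mathbb T^r$ with $\mathbf D\mathbf x$ in the box. This is a linear program with constant modulus constraints, the subproblem studied in [1]. A minimizer is a critical point of the slice given by its active constraints. This slice and point determine the box. On an inactive axis the interval is read from $\mathbf D\mathbf x$, and on an active axis it is read from the sign of the multiplier.

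It remains to count the critical points of a $k$-slice. Eliminate the linear constraints and their multipliers. This leaves $2r-k$ position variables and $r$ multipliers. There are $r$ equations of bidegree at most $(2,0)$ and $2r-k$ equations of bidegree at most $(1,1)$. The multihomogeneous Bézout theorem [18] bounds the number of isolated solutions by the coefficient of $\alpha^{2r-k}\beta^r$ in $(2\alpha)^r(\alpha+\beta)^{2r-k}$. That coefficient is $2^r\binom{2r-k}r$, which proves (6).

*Step 2: Most boxes are far from the codebook.* Put $i=n-k\ge d$. Then

$$\binom nk=\binom ni\le(2et)^i,\qquad\binom{2r-k}r\le\binom{r+i}i\le(2et)^i .$$

Since $q\ge8e^2t^2$ and $2^{r+1}\le4^{td}$, the fraction of boxes met by the codebook is at most $(4e^2t^24^t/q)^d$.

At most $\binom{2n+d}d\le(5et)^d$ integer vectors have $\ell_1$ norm at most $d$. So the fraction of indices within $\ell_1$ distance $d$ of a box that is met is at most

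$$(20e^3t^34^t/q)^d\le1/2 .$$

*Step 3: The Gaussian vector.* Let $F$ be the distribution function of a real coordinate $\xi_i$. It is 1-Lipschitz. Write $qF(\xi_i)=k_i+o_i$, with integer part $k_i$ and fractional part $o_i$. Conditionally on all $o_i$, the index $\mathbf k=(k_1,\dots,k_n)$ is uniform.

Given the $o_i$, choose thresholds $\theta_{i,l}$ for which Step 1 holds and

$$|qF(\theta_{i,l})-(l+o_i-1/2)|<1/6,\qquad1\le l\le q-1 .$$

If $\mathbf y$ lies in the box $\mathbf k'$ and $k_i'\ne k_i$, then

$$q|\xi_i-y_i|\ge|k_i-k_i'|-2/3\ge|k_i-k_i'|/3 .$$

Hence $\|\boldsymbol\xi-\mathbf y\|_2^2\ge\|\mathbf k-\mathbf k'\|_1/(9q^2)$. By Step 2, the squared distance to the codebook exceeds $d/(9q^2)$ with probability at least $1/2$. Its mean is therefore at least $L/(18tq^2)\ge c_0t^{-7}16^{-t}L$. ∎

## APPENDIX B
## PROOF OF THE THREE-CHAIN BOUND IN PROPOSITION 2

Let $\boldsymbol\xi$ be unitarily invariant, with $\|\boldsymbol\xi\|_2$ having density proportional to $s^{-3}$ on $[s_0,s_0e^T]$. Choose $s_0$ so that $\mathbb E\boldsymbol\xi\boldsymbol\xi^H=\mathbf I$. The energy of $\boldsymbol\xi$ is then spread uniformly over an interval of length $T$ in $\ln\|\boldsymbol\xi\|_2$.

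Write $\mathbf Q^T\boldsymbol\xi=\varrho\boldsymbol\zeta$, where $\boldsymbol\zeta$ is uniform on the unit sphere of $\mathbb C^2$ and independent of $\varrho>0$. Conditioning on $\varrho/\|\boldsymbol\xi\|_2$ gives, for every measurable $I\subseteq\mathbb R$,

$$\mathbb E\big[\varrho^2\,1\{\ln\varrho\in I\}\big]\le\frac{|I|}T\,\mathbb E\varrho^2,\qquad\mathbb E\varrho^2=2. \tag{7}$$

We show that, at all but a bounded set of logarithmic scales, the codebook is close to one quadratic cone.

*Step 1: An equation for the codebook.* By continuity, we may assume that $\mathbf D$ has rank two and that its kernel vector $(u_0,u_1,u_2)$ has no zero entry. For $i=1,2$, the form $\ell_i=x_i/u_i-x_0/u_0$ vanishes on the kernel. So $\ell_1$ and $\ell_2$ are independent linear forms in $\mathbf y=\mathbf D\mathbf x$.

Put $w=x_0/u_0$ and $e_i=|u_i|^{-2}-|u_0|^{-2}$. For $\mathbf x\in\mathbb T^3$,

$$\ell_i^*w+\ell_iw^*=e_i-|\ell_i|^2,\qquad i=1,2 .$$

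Eliminating $w^*$ and taking moduli gives $|f_2|=|f_1-f_3|$, where

$$f_1=e_1\ell_2-e_2\ell_1,\qquad f_2=\frac{2\operatorname{Im}(\ell_1^*\ell_2)}{|u_0|},\qquad f_3=\ell_1\ell_2(\ell_1-\ell_2)^* .$$

On the codebook, each $|f_i|$ is thus at most the sum of the other two. The function $f_i$ is homogeneous of degree $i$. Let $M_i$ be the maximum of $|f_i|$ on the unit sphere, and let $\mathcal C=\{\mathbf y:f_2(\mathbf y)=0\}$.

*Step 2: Good scales.* Fix a small $\eta>0$. Call $s>0$ *good* if one of $M_1s$, $M_2s^2$, $M_3s^3$ is at least $2/\eta^3$ times each of the others. The other values of $\ln s$ lie in at most three intervals, each of length at most $2\ln(2/\eta^3)$.

Suppose a codeword $\mathbf y$ has a good norm, with dominant index $i$. Then $\hat{\mathbf y}=\mathbf y/\|\mathbf y\|_2$ satisfies $|f_i(\hat{\mathbf y})|\le\eta^3M_i$. We show that $\operatorname{dist}(\hat{\mathbf y},\mathcal C)\le\eta$.

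- For $i=1$ or $3$, $|f_i|$ is the modulus of a product of $i$ linear forms. Each is a real combination of $\ell_1$ and $\ell_2$, so its kernel lies in $\mathcal C$. Since $M_i$ is at most the product of their norms, $\hat{\mathbf y}$ is within $\eta$ of one of these kernels.
- For $i=2$, suitable orthonormal coordinates give $f_2/M_2=\pm(|y_1|^2-\lambda^2|y_2|^2)$ with $0<\lambda\le1$. Then $(|\hat y_1|-\lambda|\hat y_2|)^2\le\eta^3$, and changing the modulus of $\hat y_1$ by at most $\eta$ reaches $\mathcal C$.

*Step 3: Averaging.* Except when $\ln\varrho$ lies in a set of measure at most $C_\eta$, which depends only on $\eta$, every $s\in[\eta\varrho,2\varrho]$ is good. For such $\varrho$, all codewords of norm at most $2\varrho$ are within $2\eta\varrho$ of $\mathcal C$. All other codewords are at distance at least $\varrho$ from $\varrho\boldsymbol\zeta$. Hence

$$\operatorname{dist}(\varrho\boldsymbol\zeta,\mathbf D\mathbb T^3)^2\ge\varrho^2\big(\operatorname{dist}(\boldsymbol\zeta,\mathcal C)^2-4\eta\big).$$

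In the coordinates of Step 2, write $|\zeta_1|=\sin\psi$ and $\lambda=\tan\psi_0$. The angle $\psi$ has density $\sin2\psi$ on $[0,\pi/2]$, and $\operatorname{dist}(\boldsymbol\zeta,\mathcal C)=|\sin(\psi-\psi_0)|$. Therefore

$$\mathbb E\operatorname{dist}(\boldsymbol\zeta,\mathcal C)^2=\frac12-\frac\pi8\sin2\psi_0\ge\frac12-\frac\pi8 .$$

By (7), the $(2,3)$-distortion is at least $(1-C_\eta/T)(1/2-\pi/8-4\eta)$. Choose $\eta$ small and then $T$ large. ∎
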